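# Priors that shrink toward a grand mean at every sample size, and the limits of tail-robustness for gamma-distributed observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a shape-scale mixture of inverse-gamma priors, the posterior mean of a gamma mean lies between the observation and a grand mean, whatever the sample size. We determine all priors with this property, in every regular exponential family and every dimension. They are the mixtures of uniform distributions, in the natural parameter, on Kullback-Leibler balls around the grand mean. For gamma-distributed observations, the property conflicts with tail-robustness. One prior can shrink at all sample sizes in a set $D$ and have vanishing bias for large observations if and only if $\sum_{\delta\in D}1/\delta<\infty$. When the series diverges, the logarithmic rates of the scaled beta and inverse rescaled beta priors are optimal, including their constants. When it converges, we find the heaviest possible prior tail and the smallest possible total bias, with exact leading constants.

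## 1 Introduction

Averages of waiting times and sample variances are often collected from many groups of very different sizes. A Bayesian analysis assigns one prior to all the groups, and two things are expected of the posterior mean. It should move each observation toward a grand mean without passing it, and it should leave very large observations nearly unchanged.

For $y\sim{\rm Ga}(\delta,\delta/\lambda)$, where $\delta$ acts as a sample size, Hamura et al. (2024) met the first requirement by placing a local parameter in both the shape and the scale of an inverse-gamma prior. They regard this parametrization as essential for interpreting the posterior mean, and Watakajaturaphon and Fúquene-Patiño (2026) have adopted it in small area estimation. The second requirement is met only in a weak sense: the shrinkage factor decays like $1/\log y$, so the bias grows like $y/\log y$. In contrast, the bias vanishes under the horseshoe prior for normal data (Carvalho et al., 2010) and under a prior of Hamura et al. (2022) for counts.

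This paper asks how much of the shape-scale construction is forced by the first requirement, and whether another prior could meet both. We characterize the priors that meet the first. We then show that the answer to the second question is decided by the sum of the reciprocal sample sizes.

Several earlier results relate the form of a posterior mean to the prior. Diaconis and Ylvisaker (1979) showed that a linear posterior mean characterizes conjugate priors. Requiring only that the posterior mean lie between a prior guess and the data is an idea found in Diaconis and Ylvisaker (1985) and MacEachern (1993), the latter in a characterization of some conjugate priors. For a scalar location parameter, Chambers and Healy (2012) proved that this holds for all symmetric unimodal error densities exactly when the prior is symmetric and unimodal. For vector parameters, its failure in some linear margin is the *discrepant posterior phenomenon* (Xie et al., 2013), which Chen et al. (2020) analyzed for Gaussian priors and in a binomial example. Our characterization allows arbitrary priors and data-dependent weights in any regular exponential family. To our knowledge, neither it nor the resulting limits on tail-robustness have appeared before.

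Section 2 gives the characterization, Section 3 treats tail-robustness, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Material that follows the references.

## 2 Shrinkage toward a grand mean

### 2.1 Settings and models

Let $y$ be the mean of $\delta$ independent observations from a regular, minimal natural exponential family on $\mathbb R^d$. Its mean $\lambda$ ranges over an open convex set $M$. Fix a grand mean $\beta\in M$, and let $\nu_\delta$ be the law of $y$ when $\lambda=\beta$. With the natural parameter $\theta\in\Theta$ centered at the value corresponding to $\beta$, the density of $y$ with respect to $\nu_\delta$ is
$$
\ell(\theta)=\exp[\delta\{\theta^\top(y-\beta)-\xi(\theta)\}],\qquad \lambda=\beta+\nabla\xi(\theta).
$$
Here $\xi(\theta)$ is the Kullback-Leibler (KL) divergence ${\rm KL}(P_\beta\,\|\,P_\lambda)$ for one observation.

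In the gamma model we take $\beta=1$ by rescaling, so that
$$
\theta=1-1/\lambda,\qquad \xi=1/\lambda-1+\log\lambda .
$$
The sample size ranges over $\Delta=\{1,2,\dots\}$ in general. In the gamma model we allow $\Delta=\{1,3/2,2,\dots\}$, which also covers sample variances.

Let $\Pi$ be a proper prior and write $\hat\lambda_\delta(y)=E(\lambda\mid y)$. We say that $\Pi$ **shrinks at $\delta$** if, for $\nu_\delta$-almost every $y\in M$, the posterior mean exists and
$$
\hat\lambda_\delta(y)=\beta+\{1-\kappa_\delta(y)\}(y-\beta)\quad\text{for some }\kappa_\delta(y)\in[0,1].
$$
We say that $\Pi$ *shrinks on* $D\subset\Delta$ if it shrinks at every $\delta\in D$. No regularity of $\Pi$ is assumed.

### 2.2 Characterization of the priors

Let $\mathcal K$ be the class of proper priors of the form
$$
\Pi(d\theta)=\omega\,1_{\{0\}}(d\theta)+h(\xi(\theta))\,d\theta, \tag{1}
$$
where $1_{\{0\}}$ is the unit mass at the origin, $\omega\ge0$, and $h\ge0$ is nonincreasing on $(0,\infty)$. Equivalently, one draws a radius $T\in[0,\infty]$ and then draws $\theta$ uniformly from the KL ball $\{\xi\le T\}$. This is the analogue of Khinchine's representation of unimodal laws.

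**Theorem 1.**

(i) *Every $\Pi\in\mathcal K$ shrinks at every $\delta$, with $\kappa_\delta(y)=E[e^{-\delta\{T-\xi(\theta)\}}\mid y]$.*

(ii) *Conversely, let $\Pi$ shrink on an infinite set $D\subset\Delta$. If $d=1$, assume also that $\sum1/\delta=\infty$, the sum being over those $\delta\in D$ for which $\beta$ is in the support of $\nu_\delta$. Then $\Pi\in\mathcal K$.*

The conjugate priors correspond to $h(s)\propto e^{-us}$, for which part (i) gives the familiar factor $u/(u+\delta)$. Thus, when the weight may depend on the data, the exponential function in the theorem of Diaconis and Ylvisaker is replaced by an arbitrary monotone function.

A point lies on a segment exactly when each of its linear margins lies between those of the endpoints. Taking $\beta$ to be the prior mean, Theorem 1 therefore identifies, for $d\ge2$, all priors that avoid the discrepant posterior phenomenon at every sample size whenever $y\in M$. Discrete families are included. For two binomial arms of equal size, the density of the success probabilities must be, apart from an atom at $\beta$,
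$$
\frac{h\{{\rm KL}(\beta_1\|p_1)+{\rm KL}(\beta_2\|p_2)\}}{p_1(1-p_1)\,p_2(1-p_2)}.
$$

### 2.3 Marginal prior for $\lambda$ in the gamma model

In the gamma model, the continuous part of (1) has density $p(\lambda)=\lambda^{-2}h(\xi)$. The shape-scale mixture $\lambda\mid u\sim{\rm IG}(1+u,u)$, $u\sim\pi$, has
$$
h(s)=\int_0^\infty \frac{u^ue^{-u}}{\Gamma(u)}\,e^{-us}\,\pi(du).
$$
By Bernstein's theorem, these mixtures are exactly the atomless members of $\mathcal K$ with completely monotone $h$. Shrinkage at every sample size thus forces the dependence on $\lambda$ through $\xi$, and leaves only the freedom to replace complete monotonicity by monotonicity.

Hamura et al. (2024) observed a trade-off between a thin tail at the origin and a heavy tail at infinity. Theorem 1 shows that it cannot be avoided, since one function $h$ governs both tails.

## 3 Theoretical properties

We now consider the gamma model with $\beta=1$. For nonempty $D\subset\Delta$, put
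$$
S=\sum_{\delta\in D}\frac1\delta .
$$

### 3.1 Tail-robustness for large observations

Following Hamura et al. (2022), we call a prior *tail-robust* at $\delta$ if $y-\hat\lambda_\delta(y)\to0$ as $y\to\infty$.

**Theorem 2.** *A prior that shrinks on $D$ and is tail-robust at some $\delta\in\Delta$ exists if and only if $S<\infty$. More precisely:*

(i) *If $S<\infty$, there is a prior with a continuous density that shrinks on $D$ and satisfies $y-\hat\lambda_\delta(y)=O(y^{-1/4})$ as $y\to\infty$ for every $\delta\in\Delta$. Its density vanishes faster than any power of $\lambda$ at the origin.*

(ii) *If $S=\infty$, $\Pi$ shrinks on $D$, and $E(\lambda^{-r})<\infty$ for some $r\ge0$, then*
$$
\limsup_{y\to\infty}\ \kappa_\delta(y)\log y\ \ge\ \frac{1+r}{\delta}\qquad\text{for every }\delta\in\Delta .
$$

The moment condition always holds with $r=0$. For example, shrinkage and tail-robustness are compatible when the sample sizes are the perfect squares, but not when they are the primes. The theorem also shows that the divergence condition in Theorem 1 cannot be weakened for the gamma model.

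Theorem 1 of Hamura et al. (2024), with the remark following its proof, gives the limit of $\kappa_\delta(y)\log y$ for their two priors. It is $1/\delta$ under the inverse rescaled beta prior. It is $(1+a)/\delta$ under the scaled beta prior $\pi(u)\propto u^{a-1}(1+u)^{-a-b}$, for which $E(\lambda^{-r})<\infty$ exactly when $r<a$. By part (ii), the first constant is optimal among all priors that shrink at every sample size. The second is optimal among those that also have finite negative moments of all orders below $a$.

### 3.2 Optimal tail weight and total bias

A data set contains finitely many sample sizes, so it is natural to ask how the obstruction emerges as $S$ grows. For a prior that shrinks at $\delta$, define the total relative bias
$$
R_\delta=\delta\int_1^\infty\frac{y-\hat\lambda_\delta(y)}{\hat\lambda_\delta(y)}\,\frac{dy}{y}.
$$
Let $m_\delta$ denote the marginal Lebesgue density of $y$.

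**Proposition 1.** *If $\Pi$ shrinks at $\delta$, then $c(\Pi)=\lim_{x\to\infty}x\,{\rm pr}(\lambda\ge x)$ exists and is finite, and*
$$
R_\delta=\log\{m_\delta(1)/c(\Pi)\},
$$
*where the right side is infinite if $c(\Pi)=0$.*

The total bias is therefore determined by the marginal density at the grand mean and the weight of the Pareto tail. The next theorem gives the best possible values.

**Theorem 3.** *Suppose that $S<\infty$.*

(i) *Let $c^*(D)$ be the supremum of $c(\Pi)$ over all priors that shrink on $D$. For an absolute constant $C$,*
$$
\left|\frac1{c^*(D)}-2S\right|\le C(1+S)^{1/3}.
$$

(ii) *Fix $\delta\in\Delta$ and $\varepsilon\in(0,1)$, and let $f_\delta=\delta^\delta e^{-\delta}/\Gamma(\delta)$. Over all priors that shrink on $D$ and satisfy ${\rm pr}(\lambda=1)\ge1-\varepsilon$,*
$$
\inf R_\delta=\log\frac{2S(1-\varepsilon)f_\delta}{\varepsilon}+O(S^{-2/3})
$$
*as $S\to\infty$, uniformly over sets $D$ containing $\delta$.*

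*In both parts, tail-robust priors attain the optimum up to the stated error.*

For $D=\{1,\dots,n\}$, the largest tail weight is asymptotically $1/(2\log n)$, and the smallest total bias in part (ii) is $\log\log n+O(1)$. The cost of shrinking at finitely many sample sizes is thus unavoidable but grows very slowly.

Both bounds come from one function whose Laplace transform is a Blaschke product times a smoothing factor. This device is classical in Müntz approximation (Luxemburg and Korevaar, 1971; Newman, 1974), where $2S$ also appears as the natural scale. Here it supplies both a nearly optimal prior and a test function that bounds every competitor.

## 4 Discussion

A posterior mean that stays between the data and a fixed grand mean at all sample sizes requires a prior that is monotone in the KL divergence. For normal data this is compatible with vanishing bias, as the horseshoe prior shows. For gamma data it forces a finite prior mean, and the logarithmic rate follows. Within this requirement, the rates and constants of the existing shape-scale priors cannot be improved.

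Our results concern exact shrinkage toward a fixed $\beta$. They do not cover a target that moves with $\delta$, as it generally does when $\beta$ has a hyperprior. The priors of Theorem 2(i) are given by explicit integrals, but we have not studied their computation or finite-sample risk.

---

# Supplementary Material

## S1 Preliminaries

In this section and the next, we translate the observations so that $\beta=0$. Then $\lambda=\nabla\xi(\theta)$. We use the following facts.

- **(F1)** The function $\xi$ is smooth and strictly convex with minimum $\xi(0)=0$, and $\nabla\xi:\Theta\to M$ is a diffeomorphism. The sets $B_t=\{\xi\le t\}$, $t<\infty$, are compact and convex (Barndorff-Nielsen, 1978, Chapter 9). By convexity, $|\theta|\le L\{1+\xi(\theta)\}$ for some $L$.

- **(F2)** For compact $K\subset M$, there are $A,\eta>0$ such that $\theta^\top y-\xi(\theta)\le A-\eta\xi(\theta)$ for all $y\in K$ and $\theta\in\Theta$. To see this, choose $\eta$ with $K/(1-\eta)\subset M$ and apply Fenchel's inequality at $y/(1-\eta)$.

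- **(F3)** For $\eta>0$, $\int(1+|\nabla\xi|)e^{-\eta\xi}\,d\theta<\infty$. This follows from (F1) and the coarea formula, since the convex set $B_t$ has surface area at most that of a ball of radius $L(1+t)$.

- **(F4)** Suppose that $\int_0^\infty e^{-\delta_0s}|g(s)|\,ds<\infty$ and that $\int_0^\infty e^{-\delta s}g(s)\,ds=0$ on a subset of $\Delta\cap(\delta_0,\infty)$ with divergent reciprocal sum. Then $g=0$ almost everywhere. This is the Müntz-Szász theorem: the zeros of a nonzero bounded analytic function on a half-plane satisfy the Blaschke condition.

- **(F5)** If $U$ is the distribution function of a measure on $(0,\infty)$ and $s^\delta\int e^{-sx}dU(x)\to k\in[0,\infty)$ as $s\to\infty$, then $x^{-\delta}U(x)\to k/\Gamma(\delta+1)$ as $x\to0$. This is Karamata's theorem (Feller, 1971, Section XIII.5). The case $k=0$ follows from $U(x)\le e\int e^{-t/x}dU(t)$.

## S2 Proof of Theorem 1

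**Part (i).** Fix $y\in M$. By (F2) and (F3), $\int|\nabla\xi|\,\ell\,d\Pi<\infty$, because $h(\xi)$ is bounded outside $B_1$. For $t<\infty$, the function $(e^{-\delta\xi}-e^{-\delta t})_+$ is Lipschitz with compact support $B_t$. Integrating its gradient by parts against $e^{\delta\theta^\top y}$ gives
$$
\int_{B_t}\nabla\xi\;\ell\,d\theta=y\int_{B_t}\{1-e^{-\delta(t-\xi)}\}\,\ell\,d\theta .
$$
By dominated convergence, this also holds for $t=\infty$, with $B_\infty=\Theta$.

Write $h(s)=H((s,\infty])$ almost everywhere for a measure $H$ on $(0,\infty]$. Integrate the identity against $H(dt)$ and add the atom, which corresponds to $T=0$. The result is $\hat\lambda_\delta(y)=y\,E\{1-e^{-\delta(T-\xi)}\mid y\}$.

**Part (ii).** Since $\nu_\delta(M)\to1$, the posterior mean exists for some $\delta\in D$ and some $y\in M$. By (F1), $\theta^\top y\ge-L|y|(1+\xi)$. Hence, for some $\delta_0>0$,
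$$
\int|\nabla\xi|\,e^{-\delta_0\xi}\,d\Pi<\infty. \tag{S1}
$$

*Step 1: a differential inequality.* We claim that every smooth, compactly supported vector field $v$ on $\Theta$ with $v^\top\nabla\xi\ge0$ satisfies
$$
\int{\rm div}\,v\ d\Pi\ge0. \tag{S2}
$$
Define $g=v\circ(\nabla\xi)^{-1}$ on $M$ and $g=0$ elsewhere. Then $g$ is smooth with compact support $K\subset M$, and $y^\top g(y)\ge0$. Put
$$
V_\delta(\theta)=\delta\,E_\theta\{(y-\lambda)^\top g(y)\}.
$$
Take $A,\eta$ from (F2), and choose $t\ge2A/\eta$ with ${\rm supp}\,v\subset B_t$.

On $B_t$, we have ${\rm Cov}_\theta(y)=\nabla^2\xi/\delta$ and $E_\theta|y-\lambda|^3=O(\delta^{-3/2})$ uniformly. Taylor's formula therefore gives, uniformly on $B_t$,
$$
V_\delta(\theta)\to{\rm tr}\{Dg(\lambda)\nabla^2\xi(\theta)\}={\rm div}\,v(\theta).
$$
Outside $B_t$, (F2) gives ${\rm pr}_\theta(y\in K)\le e^{-\delta\eta\xi/2}$. For $\delta\ge4\delta_0/\eta$, it follows that
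$$
\delta\,E_\theta|(y-\lambda)^\top g(y)|\le C_g\,\delta\,e^{-\delta\eta t/4}\,(1+|\nabla\xi|)\,e^{-\delta_0\xi}.
$$
By (S1), $\int V_\delta\,d\Pi\to\int{\rm div}\,v\,d\Pi$. The same bound justifies conditioning on $y$, so for large $\delta\in D$,
$$
\int V_\delta\,d\Pi=\delta\,E[\{y-\hat\lambda_\delta(y)\}^\top g(y)]=\delta\,E\{\kappa_\delta(y)\,y^\top g(y)\}\ge0 .
$$
This proves (S2).

*Step 2: the form of the prior.* Near any $\theta\ne0$, choose smooth coordinates $z$ ranging over an open box $Q$, with $z_1=\xi$. Let $J=|\det(\partial\theta/\partial z)|$. For $\varphi\in C_c^\infty(Q)$, the field $v=(\varphi/J)\,\partial\theta/\partial z_j$ satisfies
$$
{\rm div}\,v=J^{-1}\,\partial\varphi/\partial z_j,\qquad v^\top\nabla\xi=(\varphi/J)\,1(j=1).
$$
Apply (S2) to $\pm v$ when $j\ge2$, and to $v$ with $\varphi\ge0$ when $j=1$. In the coordinates $z$, the measure $J^{-1}\Pi$ then has zero distributional derivatives in $z_2,\dots,z_d$ and a nonpositive derivative in $z_1$. It therefore equals $h_Q(z_1)\,dz$ for a nonincreasing, right-continuous $h_Q$. Equivalently, $\Pi=h_Q(\xi)\,d\theta$ on this neighborhood.

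By right-continuity, these local densities agree at every point of their overlaps. They define a density on $\Theta\setminus\{0\}$ that is locally constant on each level set of $\xi$ and nonincreasing along rays from the origin. For $d\ge2$, the level sets are boundaries of convex bodies and hence connected. Thus $\Pi\in\mathcal K$.

*Step 3: the case $d=1$.* Step 2 gives densities $h_+(\xi)$ on $\theta>0$ and $h_-(\xi)$ on $\theta<0$, with $h_\pm$ nonincreasing. For $|y|\le1/(2L)$, we have $\theta y-\xi\le(1-\xi)/2$. By (S1), $\hat\lambda_\delta$ is continuous near $0$ when $\delta\ge2\delta_0$.

If in addition $\delta\in D$ and $0$ is in the support of $\nu_\delta$, then $|\hat\lambda_\delta(y_k)|\le|y_k|$ along some sequence $y_k\to0$. Hence $\hat\lambda_\delta(0)=0$, that is,
$$
0=\int\xi'(\theta)e^{-\delta\xi}\,d\Pi=\int_0^\infty e^{-\delta s}\{h_+(s)-h_-(s)\}\,ds .
$$
By (S1) and (F4), $h_+=h_-$ almost everywhere. ∎

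## S3 Lemmas

From now on we work in the gamma model with $\beta=1$. We write $y=\lambda Z$, where $Z\sim{\rm Ga}(\delta,\delta)$ is independent of $\lambda$. Since $\delta\ge1$, the function $\hat\lambda_\delta$ is finite and continuous on $(0,\infty)$ for every prior. Shrinkage at $\delta$ therefore holds at every $y$, and it implies $\hat\lambda_\delta(1)=1$. The letter $C$ denotes absolute constants.

Define
$$
q(y)=y\,\hat\lambda_\delta(y)\,m_\delta(y)=\frac{(\delta y)^\delta}{\Gamma(\delta)}\,E(\lambda^{1-\delta}e^{-\delta y/\lambda}).
$$
Differentiation gives the Tweedie-type identity
$$
\frac{q'(y)}{q(y)}=\frac\delta y-\frac{\delta}{\hat\lambda_\delta(y)}. \tag{S3}
$$
Also, for measurable $\varphi\ge0$,
$$
E\{\lambda\,\varphi(y)\}=\int_0^\infty\varphi(y)\,q(y)\,\frac{dy}{y}. \tag{S4}
$$

**Lemma S1.** *Suppose that $\Pi$ shrinks at $\delta$.*

(i) *The function $q$ is nonincreasing on $[1,\infty)$, with $q(1)=m_\delta(1)$ and $\lim_{y\to\infty}q(y)=\lim_{x\to\infty}x\,{\rm pr}(\lambda\ge x)$.*

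(ii) *For all $x>0$, ${\rm pr}(y>x)\le4/x$ and ${\rm pr}(\lambda\ge x)\le64/x$.*

*Proof.* Monotonicity follows from (S3), since $\hat\lambda_\delta(y)\le y$ for $y\ge1$. Let $c=\lim q(y)$ and $U(x)=E(\lambda^{1-\delta};\,1/\lambda\le x)$. The Laplace transform of $dU$ is $\Gamma(\delta)s^{-\delta}q(s/\delta)$, so (F5) gives $x^{-\delta}U(x)\to c/\delta$. Consequently, as $x\to0$,
$$
{\rm pr}(1/\lambda\le x)=x^{1-\delta}U(x)+(\delta-1)\int_0^xt^{-\delta}U(t)\,dt=cx+o(x).
$$
This proves part (i).

By (S3), $m_\delta(y)=q(y)/y^2-q'(y)/(\delta y)$. Hence $1\ge\int_1^2m_\delta\ge q(2)/2$. For $x\ge2$, it follows that
$$
{\rm pr}(y>x)\le\frac{q(x)}{x}+\frac{q(x)}{\delta x}\le\frac4x,
$$
and the bound is trivial for $x<2$. Since $E(Z^2)\le2$, the Paley-Zygmund inequality gives ${\rm pr}(Z>1/2)\ge1/8$. Thus ${\rm pr}(\lambda\ge x)\le8\,{\rm pr}(y>x/2)\le64/x$. ∎

Integrating (S3) over $(1,\infty)$ and using Lemma S1(i) proves **Proposition 1**.

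Fix a smooth probability density $\phi$ on $\mathbb R$ supported in $[0,1]$.

**Lemma S2.** *Let $D\subset\Delta$, possibly empty, have $S<\infty$, and let $w\ge1$. There is a real continuous function $\sigma$, vanishing on $(-\infty,0)$, with the following properties.*

(i) *$|w\,\sigma(2S+wz)-\phi(z)|\le Cw^{-3}(1+|z|)^{-3}$ for all $z\in\mathbb R$.*

(ii) *$\int\sigma=1$, and $\int e^{-\delta t}\sigma(t)\,dt=0$ for all $\delta\in D$.*

(iii) *If $1\notin D$, then $\sigma(t)=O(e^{-5t/4})$ as $t\to\infty$.*

(iv) *If $D$ is finite, then on $[w,\infty)$ the function $\sigma$ is a linear combination of the $e^{-\delta t}$, $\delta\in D$.*

*Proof.* Let
$$
G(s)=\prod_{\delta\in D}\frac{\delta-s}{\delta+s},\qquad \Phi(s)=\int e^{-st}\phi(t)\,dt,\qquad \sigma(t)=\frac1{2\pi}\int_{\mathbb R}e^{ixt}\,G(ix)\,\Phi(iwx)\,dx .
$$
The product is analytic for ${\rm Re}\,s>-\min D$, and $|G|\le1$ for ${\rm Re}\,s\ge0$. The function $\Phi$ decays faster than any power of $|s|$, uniformly on each right half-plane. By the Paley-Wiener theorem, $\sigma$ vanishes on $(-\infty,0)$ and has Laplace transform $G(s)\Phi(ws)$. It is real by conjugate symmetry.

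For part (i), put $\zeta(x)=x-\arctan x$. Since $G(ix)=\exp\{-2i\sum_{\delta\in D}\arctan(x/\delta)\}$,
$$
w\,\sigma(2S+wz)-\phi(z)=\frac1{2\pi}\int e^{ixz}\{e^{i\chi(x)}-1\}\Phi(ix)\,dx,\qquad \chi(x)=2\sum_{\delta\in D}\zeta\Big(\frac{x}{w\delta}\Big).
$$
We have $\zeta(0)=\zeta'(0)=\zeta''(0)=0$, $|\zeta'''|\le2$, and $\sum_{\delta\in\Delta}\delta^{-3}<\infty$. Hence $|\chi^{(k)}(x)|\le Cw^{-3}|x|^{3-k}$ for $0\le k\le3$. The derivatives of $e^{i\chi}-1$ of orders $0$ to $3$ are therefore bounded by $Cw^{-3}(1+|x|)^6$. As $\Phi(ix)$ is a Schwartz function, the direct bound and three integrations by parts give (i).

In particular, $\sigma$ is integrable, and (ii) follows from $G(0)=1$ and $G(\delta)=0$.

If $1\notin D$, then on the strip $-5/4\le{\rm Re}\,s\le0$,
$$
|G(s)|\le\prod_{\delta\in D}\frac{\delta+5/4}{\delta-5/4}<\infty .
$$
Moving the contour to ${\rm Re}\,s=-5/4$ gives (iii).

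If $D$ is finite, then $G(s)=\pm1+\sum_{\delta\in D}a_\delta/(s+\delta)$ for some constants $a_\delta$. With $\phi_w(t)=\phi(t/w)/w$, this gives
$$
\sigma(t)=\pm\phi_w(t)+\sum_{\delta\in D}a_\delta\int_0^te^{-\delta(t-s)}\phi_w(s)\,ds .
$$
Part (iv) follows because $\phi_w$ vanishes on $[w,\infty)$. ∎

## S4 Proof of Theorem 2

**Part (i).** Put $w=(1+S)^{1/3}$. Let $\sigma_0$ be given by Lemma S2 for the set $D\setminus\{1\}$, and define
$$
\sigma(t)=\frac{\sigma_0(t-w)-e^{-w}\sigma_0(t)}{1-e^{-w}} . \tag{S5}
$$
This multiplies the Laplace transform of $\sigma_0$ by $(e^{-sw}-e^{-w})/(1-e^{-w})$. Therefore $\int\sigma=1$, $\int e^{-\delta t}\sigma(t)\,dt=0$ for all $\delta\in D$, and $\sigma(t)=O(e^{-5t/4})$.

Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$, and set
$$
h_+(s)=1+\int_s^\infty\sigma^-,\qquad h_-(s)=\int_s^\infty\sigma^+ .
$$
Define a prior $\Pi_0$ on $\theta\in(-\infty,1)$ by the density
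$$
p_0(\theta)=\begin{cases}h_+(\xi)/N,&0\le\theta<1,\\ h_-(\xi)/N,&\theta<0,\end{cases}
$$
where $N\ge1$ is the normalizing constant. It is finite because $h_+$ is bounded and $h_-$ decays exponentially. The same decay shows that the density of $\lambda$ vanishes faster than any power at the origin. Since $h_+(0)=h_-(0)$, the density $p_0$ is locally absolutely continuous, and $\theta p_0'(\theta)\le0$ almost everywhere.

*Shrinkage.* Let $\delta\in D$. Because $h_+(s)-h_-(s)=\int_0^s\sigma$,
$$
N\int(\lambda-1)e^{-\delta\xi}p_0\,d\theta=\int_0^\infty e^{-\delta s}\{h_+(s)-h_-(s)\}\,ds=\frac1\delta\int_0^\infty e^{-\delta t}\sigma(t)\,dt=0 .
$$
Thus $\hat\lambda_\delta(1)=1$.

Next, $\partial\ell/\partial\theta=\delta(y-\lambda)\ell$, and $\ell$ vanishes at both ends of $(-\infty,1)$. Integration by parts gives
$$
\delta\{y-\hat\lambda_\delta(y)\}\int\ell\,p_0\,d\theta=\int e^{\delta\theta(y-1)}e^{-\delta\xi}\{-p_0'(\theta)\}\,d\theta .
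$$
The left side vanishes at $y=1$, so we may replace $e^{\delta\theta(y-1)}$ by $e^{\delta\theta(y-1)}-1$ on the right. The integrand is then nonnegative for $y>1$ and nonpositive for $y<1$.

Finally, $\hat\lambda_\delta$ is nondecreasing in $y$ by the monotone likelihood ratio property. Together with $\hat\lambda_\delta(1)=1$, these facts place $\hat\lambda_\delta(y)$ between $1$ and $y$.

*Tail-robustness.* Let $\rho=1/\lambda=1-\theta$. Since $e^{-\xi}\le e\rho$ and $p_0$ is bounded, the density of $\rho$ is $N^{-1}\{1+O(\rho^{5/4})\}$ uniformly on $(0,\infty)$. For $k\ge0$, it follows that
$$
E(\rho^ke^{-\delta y\rho})=N^{-1}\,\Gamma(k+1)\,(\delta y)^{-k-1}\{1+O(y^{-5/4})\}.
$$
The ratio of the cases $k=\delta-1$ and $k=\delta$ gives $\hat\lambda_\delta(y)=y\{1+O(y^{-5/4})\}$ for every $\delta\in\Delta$. We also note that $c(\Pi_0)=1/N$.

**Part (ii).** By Theorem 1, $\Pi\in\mathcal K$, so $\Pi$ shrinks at every $\delta\in\Delta$. We have $d\xi=(\lambda-1)\lambda^{-2}d\lambda$, and $\xi\le1/\lambda$ for $\lambda<1$. Hence
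$$
E\{(\lambda-1)_+\,\xi^r\}=\int_0^\infty s^rh(s)\,ds=E\{(1-\lambda)_+\,\xi^r\}\le E(\lambda^{-r})<\infty .
$$
Because $\xi\ge\log\lambda-1$, this implies $E\{\lambda(1+\log_+\lambda)^r\}<\infty$. Since $\log_+y\le\log_+\lambda+\log_+Z$, identity (S4) gives
$$
\int_1^\infty(\log y)^r\,q(y)\,\frac{dy}{y}<\infty .
$$
As $q$ is nonincreasing, $q(x)=O\{(\log x)^{-1-r}\}$. By (S3),
$$
\delta\int_1^x\frac{y-\hat\lambda_\delta(y)}{\hat\lambda_\delta(y)}\,\frac{dy}y=\log\frac{q(1)}{q(x)}\ge(1+r)\log\log x-O(1). \tag{S6}
$$
For $y>1$ with $\kappa_\delta(y)<1$, we have $(y-\hat\lambda_\delta)/\hat\lambda_\delta\le\kappa_\delta/(1-\kappa_\delta)$. If $\limsup\kappa_\delta(y)\log y<(1+r)/\delta$, the left side of (S6) is thus at most $\gamma\log\log x+O(1)$ for some $\gamma<1+r$. This is a contradiction.

Taking $r=0$ shows that $\limsup\{y-\hat\lambda_\delta(y)\}=\infty$, which proves the first assertion of the theorem. ∎

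## S5 Proof of Theorem 3

Throughout, $w=(1+S)^{1/3}$.

*Step 1: the constructed prior satisfies $N\le2S+Cw$.* Let $\Lambda(t)=t+\log(3+3t)$. The part of $\{\xi\le t\}$ with $\theta>0$ has length less than $1<\Lambda(t)$. The part with $\theta<0$ has length $x$, where $x-\log(1+x)=t$. Since $1+\Lambda(t)\le3+3t$, we also have $x\le\Lambda(t)$. By Fubini's theorem and (S5),
$$
N\le1+\int_0^\infty|\sigma(t)|\Lambda(t)\,dt\le1+\frac{1+e^{-w}}{1-e^{-w}}\int_0^\infty|\sigma_0(t)|\,\Lambda(t+w)\,dt .
$$
Let $S'\le S$ be the reciprocal sum of $D\setminus\{1\}$, and substitute $t=2S'+wz$. Then $\Lambda(t+w)\le2S+Cw(1+|z|)$. By Lemma S2(i), the last integral is at most
$$
\int_{\mathbb R}\{\phi(z)+Cw^{-3}(1+|z|)^{-3}\}\{2S+Cw(1+|z|)\}\,dz\le2S+Cw .
$$
Since $Se^{-w}\le C$, we obtain $N\le2S+Cw$. Lemma S2(i) also gives $\int|\sigma|\le C$, so $p_0\le C/N$.

*Step 2: every prior that shrinks on $D$ satisfies*
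$$
c(\Pi)\,(2S-3w)\le{\rm pr}(\lambda<1)+Cw^{-2}. \tag{S7}
$$
It suffices to treat finite $D$, since the general case follows by taking increasing finite subsets. We may also assume $2S>3w$.

Take $\sigma$ from Lemma S2 for the set $D$ itself, and put
$$
F(t)=\int_{t+w}^\infty\sigma,\qquad z(t)=\frac{t+w-2S}{w}\qquad(t\ge0).
$$
By Lemma S2(iv), $F$ is a linear combination of the $e^{-\delta t}$, $\delta\in D$. The equalities $\hat\lambda_\delta(1)=1$ say that $E\{(\lambda-1)e^{-\delta\xi}\}=0$ for $\delta\in D$. Therefore
$$
E\{(\lambda-1)_+F(\xi)\}=E\{(1-\lambda)_+F(\xi)\}. \tag{S8}
$$
The difference in Lemma S2(i) integrates to zero. Integrating it over $(z,\infty)$ when $z\ge0$, and over $(-\infty,z)$ when $z<0$, gives
$$
\Big|F(t)-\int_{z(t)}^\infty\phi\Big|\le Cw^{-3}\{1+|z(t)|\}^{-2}.
$$
The integral of $\phi$ lies in $[0,1]$ and equals $1$ when $t\le2S-w$. In particular, the right side of (S8) is at most ${\rm pr}(\lambda<1)+Cw^{-3}$.

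For $\lambda\ge1$, we have $\log\lambda-1\le\xi\le\log\lambda$. By Lemma S1(ii), for each integer $k\ge0$,
$$
E\{(\lambda-1)_+;\ k\le\xi<k+1\}\le e^{k+2}\,{\rm pr}(\lambda\ge e^k)\le C .
$$
Summing over $k$ gives $E[(\lambda-1)_+\{1+|z(\xi)|\}^{-2}]\le Cw$. With $X=e^{2S-w}$, it now follows from (S8) that
$$
E\{(\lambda-1)_+;\ \lambda\le X\}\le{\rm pr}(\lambda<1)+Cw^{-2}. \tag{S9}
$$

Fix any $\delta\in D$, and put $x_0=e^w$ and $x_1=e^{2S-2w}$. Since $q\ge c(\Pi)$ on $[1,\infty)$, identity (S4) gives
$$
\begin{aligned}
c(\Pi)(2S-3w)&\le E(\lambda;\ x_0<y<x_1)\\
&\le E\{(\lambda-1)_+;\ \lambda\le X\}+{\rm pr}(y>x_0)+E(\lambda;\ \lambda>X,\ y<x_1).
\end{aligned}
$$
The second term is at most $4e^{-w}$ by Lemma S1(ii). Chernoff's bound gives ${\rm pr}(Z\le z)\le(ze^{1-z})^\delta\le ez$ for $z\le1$. The third term is therefore at most $e\,x_1\,{\rm pr}(\lambda>X)\le Ce^{-w}$. Combining these bounds with (S9) proves (S7).

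*Step 3: conclusion.* Since $S\le w^3$, inequality (S7) gives $1/c(\Pi)\ge2S-Cw$ for every prior that shrinks on $D$. Step 1 gives $1/c(\Pi_0)=N\le2S+Cw$. This proves part (i), and shows that $N=2S+O(w)$.

For part (ii), suppose that ${\rm pr}(\lambda=1)\ge1-\varepsilon$. Then $m_\delta(1)\ge(1-\varepsilon)f_\delta$, and (S7) gives
$$
c(\Pi)\le\frac{\varepsilon}{2S}\{1+O(S^{-2/3})\}.
$$
Proposition 1 yields the lower bound on $R_\delta$.

For the upper bound, mix the point mass at $\lambda=1$ and $\Pi_0$ with weights $1-\varepsilon$ and $\varepsilon$. The posterior mean is a convex combination of $1$ and the posterior mean under $\Pi_0$, so the mixture shrinks on $D$. It is tail-robust because the posterior weight of the atom is exponentially small as $y\to\infty$. Its tail weight is $\varepsilon/N$. Since $p_0\le C/N$,
$$
m_\delta(1)\le(1-\varepsilon)f_\delta+\frac CN\int_0^\infty\frac{\delta^\delta\rho^\delta e^{-\delta\rho}}{\Gamma(\delta)}\,d\rho=(1-\varepsilon)f_\delta+\frac CN .
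$$
Proposition 1 and $N=2S\{1+O(S^{-2/3})\}$ give the matching upper bound. ∎
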